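# The Cost of Nontransitivity in U-Statistic Change-Point Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu (2026) define the change points of $n$ independent $d$-dimensional observations as the times at which the adjacent contrast $\mathbb Eh(X_t,X_{t+1})$ of an antisymmetric kernel is nonzero. For data that are identically distributed on segments of length at least $\Delta$, they detect jumps of order $\sqrt{\log(nd)/\Delta}$. We determine how far this guarantee extends when the marginal laws drift within segments, with known Hölder smoothness $\beta\in(0,2]$ in total variation. We consider bounded nondegenerate kernels and $\log(nd)\le\Delta\le n/4$. For kernels of rank two, the guarantee survives for every $\beta$. For every other kernel, including the Wilcoxon kernel, it survives for all spacings and dimensions if and only if $\beta\ge5/4$. Below this threshold we find the minimax detection rate up to constants. When $\Delta\asymp n$ and $d$ is polynomial in $n$, its exponent is successively $\beta/(2\beta+1)$, $2\beta/3$ and $6\beta/(8\beta+5)$, with transitions at $1/4$ and $1/2$. The optimal procedure also counts and localizes the jumps above the threshold. For $\beta\geq1/2$, we further show that the original bootstrap test with a large bandwidth can have size tending to one.

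## 1 Introduction

Rank-based change-point methods are attractive for high-dimensional data because they tolerate heavy tails. Their target is a comparison between two distributions, and such comparisons need not be transitive. This is harmless within a stationary segment. It matters once other features of the distribution can evolve.

To be precise, let $X_1,\dots,X_n\in\mathbb R^d$ be independent and let $h(x,y)=-h(y,x)$. Liu and Liu (2026) set $\theta_{t,j}=\mathbb Eh(X_{t,j},X_{t+1,j})$ and consider
$$
\mathbf H_0:\ \theta_t=0\text{ for all }t,\qquad \mathbf H_1:\ \theta_t\ne0\text{ exactly at }t=\gamma_1<\dots<\gamma_{M_0}. \tag{1.1}
$$
They construct a moving-window test, location estimators and confidence intervals. With $L=\log(nd)$, their detection rate is $\sqrt{L/\Delta}$. Their proofs take the data to be identically distributed within segments. Hypothesis (1.1) does not require this, and their supplement examines smooth within-segment heteroskedasticity by simulation. We ask whether any procedure can keep their rate for (1.1) when the laws drift.

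For stationary segments, closely related work includes the moving sums of Eichinger and Kirch (2018), the antisymmetric-kernel test of Yu and Chen (2022), and the Gaussian minimax theory of Liu, Gao and Samworth (2021). Under nonstationarity, Zhou (2013) and Heinrichs and Mies (2026) test for mean changes, and Mies (2023) treats nonlinear functionals of the local law. Cai, Xu and Zhou (2026) let the serial dependence vary while the marginals stay piecewise constant. In these nonstationary problems the target is a function of the law at a single time. In general, (1.1) cannot be expressed as constancy of such a function.

Nontransitivity itself is well known, both for rank tests (Brown and Hettmansperger, 2002; Lumley and Gillen, 2016) and for skew-symmetric bilinear utilities (Fishburn, 1982). The special role of rank-two forms goes back to weighted utility (Chew, 1983; Fishburn, 1983). We are not aware of earlier results on its minimax cost in change-point detection. Our contributions, for bounded nondegenerate kernels, are as follows.

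1. **Lower bounds for all tests.** Unless $h$ has rank two, drift of smoothness $\beta<5/4$ adds a nonparametric term to the detection rate. For Lipschitz drift, the minimax rate is
$$\sqrt{L/\Delta}\ \vee\ L^{5/13}n^{-6/13}.$$
2. **Matching testing and estimation procedures.** For known smoothness and spacing, we attain these bounds, using where needed an average of short moving-window U-statistics over a longer window. Jumps above the threshold are localized at the rate of the initial estimator of Liu and Liu.
3. **A bandwidth limit for the bootstrap test.** Unless $h$ has rank two, Lipschitz drift can drive the size of their test to one when $G\gg(Ln^4)^{1/5}$. Bandwidths that keep the level therefore give a power guarantee no better than $(L/n)^{2/5}$.

Section 2 describes the model and procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

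We write $\|\mu\|=|\mu|(\mathbb R)$ for a signed measure and $\delta_x$ for a point mass. Time intervals consist of integers. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed quantities $h,\beta,K,b$ below unless stated otherwise. "Large $n$" is uniform in $d$ and $\Delta$.

## 2 Methodology

Throughout, $h$ is measurable and antisymmetric, $|h|\le1$ and $h\not\equiv0$. Put
$$\omega(\mu,\nu)=\iint h(x,y)\,d\mu(x)\,d\nu(y).$$
If $F_{t,j}$ is the law of $X_{t,j}$, then $\theta_{t,j}=\omega(F_{t,j},F_{t+1,j})$. Set $\gamma_0=0$, $\gamma_{M_0+1}=n$ and $\theta^{(m)}=\theta_{\gamma_m}$. The *segments* are the intervals $(\gamma_m,\gamma_{m+1}]$.

Writing $h_{ij}=h(x_i,x_j)$, we say that $h$ has *rank two* if the Pfaffian
$$h_{12}h_{34}-h_{13}h_{24}+h_{14}h_{23} \tag{2.1}$$
vanishes for all $x_1,\dots,x_4$. Otherwise $h$ has *higher rank*. Kernels $g(y)-g(x)$ have rank two. The two robust kernels of Liu and Liu, $\operatorname{sign}(y-x)$ and $\operatorname{sign}(y^2-x^2)$ with $\operatorname{sign}0=0$, have higher rank: (2.1) equals one for $0<x_1<\dots<x_4$.

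### 2.1 Smooth drift and the detection rate

A sequence $(F_t)$ in a normed space, with increments $f_t=F_{t+1}-F_t$, is *$(\beta,K)$-smooth* if, for all $s,t$,
$$
\begin{aligned}
&\|F_t-F_s\|\le K(|t-s|/n)^\beta &&\text{when }0<\beta\le1,\\
&\|f_t\|\le K/n,\quad \|f_t-f_s\|\le (K/n)(|t-s|/n)^{\beta-1}&&\text{when }1<\beta\le2.
\end{aligned}
$$
For $1\le\ell\le n$, let $r_{\sup}(\ell)=(\ell/n)^{\beta/(2\beta+1)}$, the classical sup-norm rate, and let
$$
r_{\rm area}(\ell)=\begin{cases}
(\ell/n^{2\beta})^{1/3},&\beta<1/2,\\
(\ell\log n/n)^{1/3},&\beta=1/2,\\
(\ell^{4\beta+1}/n^{6\beta})^{1/(8\beta+5)}\vee(\ell/n)^{\beta/(\beta+1)},&\beta>1/2.
\end{cases}
$$
Put $r=r_{\sup}\wedge r_{\rm area}$. Comparing exponents shows that $r=r_{\rm area}$ for $\beta>1/2$, and that $r(\ell)\le\sqrt{\ell/n}$ for $\beta\ge5/4$. Our rate is
$$
\rho_*=\begin{cases}\sqrt{L/\Delta},&h\text{ of rank two},\\ \sqrt{L/\Delta}\vee r(L),&h\text{ of higher rank}.\end{cases} \tag{2.2}
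$$

### 2.2 Theoretical intuition

Every higher-rank kernel admits a family of laws $F(\zeta,z)$, for small $\zeta\in\mathbb C$ and $z\in\mathbb R$, such that
$$
\omega\{F(\zeta,z),F(\zeta',z')\}=z'-z+\operatorname{Im}(\bar\zeta\zeta'). \tag{2.3}
$$
Under $\mathbf H_0$, a closed loop of $\zeta_t$ therefore lowers $z_t$ by twice the enclosed signed area. Null sequences in this family are discrete horizontal curves of the Heisenberg group (Montgomery, 2002). Many small loops can undo a jump in $z$ without creating a second change point. Multiplying each loop by a random sign preserves its area but makes it hard to see.

The area is a quadratic functional involving half a derivative of each factor. This suggests the threshold $5/4$, by analogy with the threshold $2k+1/4$ of Bickel and Ritov (1988) at $k=1/2$. The random-sign device is that of Ingster (1987) and Bickel and Ritov.

### 2.3 An averaged moving-window U-statistic

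Let
$$U_j(k,G)=G^{-2}\sum_{s=k-G+1}^k\ \sum_{t=k+1}^{k+G}h(X_{s,j},X_{t,j}).$$
The statistic of Liu and Liu is $T_j(k)=\sqrt G\,U_j(k,G)$. A single bandwidth must control both its noise and the area bias, so we use two bandwidths.

For an integer $H\ge L$, put $G=\lceil H^{2/3}\vee\sqrt{LH}\rceil\le H$ and $w(x)=1\wedge(2-|x|)_+$. For $3H\le k\le n-3H$, define
$$
S_j(k,H)=\frac1G\sum_iw\Big(\frac{i-k}H\Big)U_j(i,G),
$$
$$
D_j(k,H)=\max_{k-2G<u\le k+2G}\frac1G\Big|\sum_{t=k+1}^{k+G}h(X_{u,j},X_{t,j})-\sum_{t=k-G+1}^kh(X_{u,j},X_{t,j})\Big|.
$$
The statistic $S_j$ estimates $\theta_{k,j}$. It can be biased when the law makes a large jump with a small contrast. The Kolmogorov–Smirnov-type statistic $D_j$ detects that situation.

### 2.4 Testing and estimation of multiple change points

Define
$$
V(k,H)=\begin{cases}\max_j|U_j(k,H)|,&\text{if $h$ has rank two or }r_{\sup}(L)<r_{\rm area}(L),\\ \max_j\{|S_j(k,H)|+D_j(k,H)^2\},&\text{otherwise}.\end{cases}
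$$
Let $H$ range over the powers of two in $[L,\ L/(12\rho_*^2)]$, and let $3H\le k\le n-3H$. *Flag* the interval $\{t:|t-k|<3H\}$ if $V(k,H)>\lambda\sqrt{L/H}$, where $\lambda$ is a constant. The test $\Psi_*$ rejects if some interval is flagged.

For estimation, select a shortest flagged interval, discard all flagged intervals that meet it, and repeat. This rule follows Baranowski, Chen and Fryzlewicz (2019) and Fryzlewicz (2024). Let $\widehat M_0$ be the number of selected intervals and $\widehat\gamma_1<\dots<\widehat\gamma_{\widehat M_0}$ their midpoints.

## 3 Theoretical guarantees

Fix $\beta\in(0,2]$, $K>0$ and $b\in(0,b_0]$, where $b_0=b_0(h)>0$ is given in Lemma A.1. Let $\Delta$ be an integer with $L\le\Delta\le n/4$.

**Assumption (S.1).** Every segment has length at least $\Delta$.

**Assumption (S.2).** For every $j$, the sequence $(F_{t,j})_t$ is $(\beta,K)$-smooth on each segment.

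**Assumption (S.3).** $\int\omega(\delta_x,F_{t,j})^2\,dF_{t,j}(x)\ge b$ for all $t,j$.

Assumption (S.3) is the nondegeneracy condition of Liu and Liu, imposed at each time. The dependence between coordinates and the change of law at a change point are unrestricted.

Let $\mathcal P$ be the class of laws of independent sequences satisfying (S.1)–(S.3). Let $\mathcal P_0$ be its subclass with no change point, and $\mathcal P_1(\rho)$ its subclass with $\max_m\|\theta^{(m)}\|_\infty\ge\rho$.

### 3.1 Theory for change-point testing

**Theorem 3.1 (Size and power).** *There are constants $\lambda,C$ such that, for large $n$,*
$$\sup_{\mathbb P\in\mathcal P_0}\mathbb P(\Psi_*=1)\le\frac1{nd},\qquad \sup_{\mathbb P\in\mathcal P_1(C\rho_*)}\mathbb P(\Psi_*=0)\le\frac1{nd}.$$

**Theorem 3.2 (Minimax lower bound).** *Suppose that either (a) $h$ has higher rank and $\beta<5/4$, or (b) $\Delta\le(nd)^{1-\kappa}$ for a fixed $\kappa>0$. There are a constant $c>0$, depending also on $\kappa$ in case (b), and an i.i.d. law $\mathbb P_0\in\mathcal P_0$ such that*
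$$\inf_\Psi\Big\{\mathbb P_0(\Psi=1)+\sup_{\mathbb P\in\mathcal P_1(c\rho_*)}\mathbb P(\Psi=0)\Big\}\to1\qquad(n\to\infty).$$

Thus $\rho_*$ is the minimax rate, including its logarithmic factors. Case (a) covers every dimension and spacing under consideration. For a higher-rank kernel, $\Delta\asymp n$ and polynomial $d$, the rate is $n^{-e(\beta)}$ up to logarithms:

| $\beta$ | $(0,\frac14]$ | $[\frac14,\frac12]$ | $[\frac12,\frac54]$ | $[\frac54,2]$ |
|---|---|---|---|---|
| $e(\beta)$ | $\dfrac{\beta}{2\beta+1}$ | $\dfrac{2\beta}3$ | $\dfrac{6\beta}{8\beta+5}$ | $\dfrac12$ |

Theorem 3.2 places the drift in the alternative. The same exponent is unavoidable if one requires validity under drift but seeks power only against piecewise i.i.d. alternatives.

**Theorem 3.3 (Stationary alternatives).** *Let $h$ have higher rank, $\beta<5/4$ and $\eta>0$. There is $c>0$, depending also on $\eta$, with the following property. For large $n$, some $\mathbb Q\in\mathcal P$ is i.i.d. on each side of the single change point $\lfloor n/2\rfloor$, has $\|\theta^{(1)}\|_\infty=c\,r(1)$, and satisfies*
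$$\mathbb Q(\Psi=1)\le\sup_{\mathbb P\in\mathcal P_0}\mathbb P(\Psi=1)+\eta\quad\text{for every test }\Psi.$$

We next consider the test of Liu and Liu. It compares $W=\max_{k,j}|T_j(k)|$ with the empirical $(1-\alpha)$-quantile of bootstrap copies. Each copy multiplies $h(X_{s,j},X_{t,j})$ by $e_s+e_t$, where the $e_t$ are independent standard normals.

**Theorem 3.4 (Bandwidth limit).** *Let $h$ have higher rank, $1/2\le\beta\le2$ and $G\le n/2$, and fix $\alpha\in(0,1)$.*

1. *If $G/(Ln^{4\beta})^{1/(4\beta+1)}\to\infty$, the bootstrap test rejects with probability tending to one along some sequence in $\mathcal P_0$.*
2. *If $G/(Ln^6)^{1/7}\to\infty$, the same occurs for a drift whose derivatives of every order in $t/n$ are bounded uniformly in $n$.*

This does not contradict their size theorem, which concerns i.i.d. data. It shows that the choice $G\asymp\Delta\asymp n$ fails under (1.1) even for infinitely smooth drift.

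### 3.2 Theory for estimation and inference

**Theorem 3.5.** *With $\lambda$ as in Theorem 3.1, there is a constant $C$ such that, for large $n$ and every law in $\mathcal P$, the following hold with probability at least $1-1/(nd)$.*

1. *The selected intervals are disjoint, and each contains exactly one change point.*
2. *Every $\gamma_m$ with $\|\theta^{(m)}\|_\infty\ge C\rho_*$ lies in a selected interval of length at most $CL/\|\theta^{(m)}\|_\infty^2$.*

If all jumps exceed $C\rho_*$, then on this event $\widehat M_0=M_0$ and $|\widehat\gamma_m-\gamma_m|\le CL/\|\theta^{(m)}\|_\infty^2$. The selected intervals are then simultaneous confidence intervals.

## 4 Summary

Under smooth drift, the Pfaffian (2.1) and the exponent $\beta$ decide whether the stationary detection rate survives. Rank-two kernels lose nothing. Every other bounded kernel has the rate (2.2) and needs $5/4$ derivatives to avoid a loss. Our results assume temporal independence and known $(\beta,K,\Delta)$, and the constants are not optimized. We have not addressed data-driven calibration or the limit law of the projection-refined estimator under drift.

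## Appendix A. Useful lemmas

Besides the inequalities of Hoeffding, Bernstein and McDiarmid for bounded variables, we use two standard facts.

**(I.1)** If $Y_1,\dots,Y_N$ are independent and centered, with $\|Y_i\|_p\le Mp$ for all $p\ge2$, then $|\sum Y_i|\le CM(\sqrt{Nx}+x)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 2.8.1).

**(I.2)** A polynomial $Y$ of degree two in independent uniform signs satisfies $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21).

For $u\ge1$, define
$$A(u)=\begin{cases}un^{-2\beta},&\beta<1/2,\\(u/n)\log(eu),&\beta=1/2,\\(u/n)^{2\beta},&\beta>1/2.\end{cases}$$
Then $(u/n)^{2\beta}\le A(u)$, $A(2u)\lesssim A(u)$, and $A(u)/u$ is nondecreasing. The lemmas below are proved in Appendix C.

**Lemma A.1 (Normal form).** *There are a uniform law $P$ on a finite set and signed measures $E_1,E_2,E_3$ of mass zero on that set such that*
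$$F(\zeta,z)=P+(\operatorname{Re}\zeta)E_1+(\operatorname{Im}\zeta)E_2+zE_3$$
*satisfies (2.3) when $\zeta=\zeta'=0$. If $h$ has higher rank, (2.3) holds for all $\zeta,\zeta'$. For some $c_0,b_0>0$ depending only on $h$, each $F(\zeta,z)$ with $|\zeta|,|z|\le c_0$ is a probability law satisfying (S.3) with $b=b_0$.*

**Lemma A.2 (Area bounds).** *Let $\omega$ be any antisymmetric real bilinear form with $|\omega(\mu,\nu)|\le\|\mu\|\|\nu\|$. Let $(F_t)$ be $(\beta,K')$-smooth on an interval, with $\beta\le5/4$, and put*
$$R(s,t)=\omega(F_s,F_t)-\sum_{v=s}^{t-1}\omega(F_v,F_{v+1}).$$
*For $1\le u\le n$, the following hold whenever the terms are defined.*

1. *If $\beta\le1$, then $|R(s,s+u)|\le C_\beta K'^2A(u)$.*
2. *If $\beta>1$, then $|R(s,s+u)|\le K'^2(u/n)^2$, and for every interval $I$,*
$$\Big|\sum_{s\in I}R(s,s+u)\Big|\le C_\beta K'^2\{|I|A(u)+u^3/n^2\}.$$

**Lemma A.3 (Balance of scales).** *Let $1\le\ell\le H_0\le n$, $\epsilon=\sqrt{\ell/H_0}$ and $G_0=H_0^{2/3}\vee\sqrt{\ell H_0}$. If $\epsilon\ge r_{\rm area}(\ell)$, then $H_0A(G_0)/G_0\lesssim\epsilon$. If $\epsilon\le r_{\rm area}(\ell)$, then $H_0A(G_0)/G_0\gtrsim\epsilon$.*

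**Lemma A.4 (Hidden ramp).** *Let $\beta<5/4$, $1\le\ell\le n$ and $\epsilon=r(\ell)$. Suppose that $H_0=\ell/\epsilon^2\le n$ and $n$ is large. Let $G$ be the largest power of two not exceeding $G_0=H_0^{2/3}\vee\sqrt{\ell H_0}$, and let $H=G\lfloor H_0/G\rfloor$. For $0<c\le1$ and $\rho=c\epsilon$, there are $\zeta_u\in\mathbb C$ and $z_u\in\mathbb R$, $u\in\mathbb Z$, with the following properties. The constants do not depend on $c$.*

1. *$\zeta_u=0$ if $G$ divides $u$ or $u\notin[0,H]$. Also, $z_u=\rho$ for $u\le0$ and $z_u=0$ for $u\ge H$.*
2. *$|\zeta_u|^2\lesssim\rho G/H$ and $|z_u|\lesssim\rho$.*
3. *For all signs $(\xi_i)$, the sequences $\zeta^\xi_u=\xi_{\lfloor u/G\rfloor}\zeta_u$ and $z_u$ are $(\beta,C\sqrt c)$-smooth, and*
$$z_{u+1}-z_u+\operatorname{Im}\big(\overline{\zeta^\xi_u}\,\zeta^\xi_{u+1}\big)=0.$$

## Appendix B. Proofs of main results

### B.1 Proof of Theorems 3.1 and 3.5

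For $\beta>5/4$, the procedure is the same as for $\beta=5/4$ and the model is smaller. We therefore assume $\beta\le5/4$.

Call a scanned pair $(k,H)$ *clean* if each of $(k-3H,k]$ and $(k,k+3H]$ lies within a segment. Put $\epsilon=\sqrt{L/H}$, so that $\rho_*\le\epsilon\le1$. We show that, for some $C_1\ge1$ and with probability at least $1-1/(nd)$, every clean pair satisfies
$$
\|\theta_k\|_\infty\le C_1\{V(k,H)+\epsilon\},\qquad V(k,H)\le C_1\epsilon\ \text{ if $k$ is not a change point}. \tag{B.1}
$$

Fix a clean pair and a coordinate, and drop them from the notation. "With high probability" means with probability at least $1-(nd)^{-4}$. We use a bounded number of such events for each of at most $n^2d$ triples, so a union bound applies. Steps 1–4 treat the statistic $|S|+D^2$, which is used only when $\epsilon\ge r_{\rm area}(L)$.

**Step 1 (Scales).** Let $\bar\beta=\beta\wedge1$ and $a=(G/n)^{\bar\beta}$. The definition of $G$ and Lemma A.3 give
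$$
\epsilon\le G/H\le2\sqrt\epsilon,\qquad L/G\le\epsilon,\qquad \sqrt{LH/G^3}\le\epsilon,\qquad HA(G)/G\lesssim\epsilon. \tag{B.2}
$$
Moreover,
$$a\lesssim G/H\lesssim\sqrt\epsilon. \tag{B.3}$$
For $\beta\ge1$ this follows from $H\le n$. For $\beta<1$, use $a^2\le A(G)\lesssim\epsilon G/H\le(G/H)^2$.

We also have $\epsilon\ge(L/n)^{\bar\beta/(1+\bar\beta)}$. This follows from $H\le n$ if $\beta\ge1$, and from $\epsilon\geq r_{\rm area}(L)$ otherwise. Hence $g=\lceil L/\epsilon\rceil$ satisfies
$$g\le G,\qquad (g/n)^{\bar\beta}\lesssim\epsilon. \tag{B.4}$$

**Step 2 (The statistic $D$).** Let $J=F_{k+1}-F_k$, $\psi(x)=\omega(\delta_x,J)$ and $\mathcal N=(k-2G,k+2G]$. Note that $|\psi|\le2$. Condition on each $X_u$ and apply Hoeffding's inequality; a diagonal term contributes $O(1/G)$. Together with (S.2), this gives, with high probability,
$$\Big|D-\max_{u\in\mathcal N}|\psi(X_u)|\Big|\lesssim a+\sqrt{L/G}\lesssim\sqrt\epsilon.$$
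If $k$ is not a change point, then $\|J\|\lesssim a$, and therefore $D^2\lesssim\epsilon$.

Define the deterministic number
$$\sigma=\min\Big\{x\ge0:\sum_{u\in\mathcal N}F_u(|\psi|>x)\le5L\Big\}.$$
If $\sigma>0$, then $\sum_uF_u(|\psi|\ge\sigma)\ge5L$. Thus some $u\in\mathcal N$ has $|\psi(X_u)|\ge\sigma$ with probability at least $1-e^{-5L}$. On these events,
$$\sigma^2\lesssim D^2+\epsilon. \tag{B.5}$$

Each $u\in\mathcal N$ belongs to a block of $g$ consecutive indices in its own half of $\mathcal N$. Some $v$ in this block has $F_v(|\psi|>\sigma)\le5L/g\le5\epsilon$. By (S.2) and (B.4),
$$F_u(|\psi|>\sigma)\lesssim\epsilon\quad\text{for all }u\in\mathcal N. \tag{B.6}$$

**Step 3 (The mean of $S$).** With $w_i=w((i-k)/H)$,
$$\mathbb ES=G^{-3}\sum_{p=0}^{G-1}\sum_{q=1}^G\sum_iw_i\,\omega(F_{i-p},F_{i+q}).$$
For pairs on the same side of $k$, we have $\omega(F_s,F_t)=R(s,t)$. Write $w_i=\int_0^1\mathbf 1\{w_i>y\}\,dy$. For fixed $p,q,y$, the relevant indices $i$ form at most two intervals. By Lemma A.2 and (B.2), these pairs contribute
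$$O\{HA(G)/G+(G/n)^2\}=O(\epsilon).$$

For fixed $p,q$, exactly $p+q$ indices satisfy $i-p\le k<i+q$, and all have $w_i=1$. Since $G^{-3}\sum_{p,q}(p+q)=1$, the remaining contribution is an average of terms $\omega(F_s,F_t)$ with $s\le k<t$ and $s,t\in\mathcal N$. Put $\mu=F_s-F_k$ and $\nu=F_t-F_{k+1}$. Bilinearity and antisymmetry give
$$\omega(F_s,F_t)=\theta_k+\omega(F_s,F_k)+\omega(F_{k+1},F_t)+\omega(\mu,\nu)+\int\psi\,d(\mu+\nu).$$
The three middle terms are $O(\epsilon)$ by Lemma A.2, (B.2) and (B.3). Splitting the integral at $|\psi|=\sigma$ and using (B.6) bounds it by $C(\sigma a+\epsilon)$. Hence
$$|\mathbb ES-\theta_k|\lesssim\epsilon+\sigma^2. \tag{B.7}$$

**Step 4 (The fluctuation of $S$).** Let $Z_t=\delta_{X_t}-F_t$ and $\bar F_i=G^{-1}\sum_{t=i-G+1}^iF_t$. Hoeffding's decomposition is
$$S-\mathbb ES=\sum_t\omega(Z_t,\nu_t)+\frac1G\sum_iw_iY_i,$$
where terms of zero weight are omitted and
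$$\nu_t=G^{-2}\sum_{i=t}^{t+G-1}(w_i\bar F_{i+G}-w_{i-G}\bar F_{i-G}),\qquad Y_i=G^{-2}\sum_{s=i-G+1}^i\ \sum_{t=i+1}^{i+G}\omega(Z_s,Z_t).$$

Up to a measure of norm at most $G/H$, each summand in $\nu_t$ equals
$$(w_i\wedge w_{i-G})\,G^{-1}\sum_{u=i+1}^{i+G}(F_u-F_{u-2G}).$$
Also, $F_u-F_{u-2G}=J\,\mathbf 1\{u-2G\le k<u\}+O(a)$ in norm. By (B.3),
$$\nu_t=c_tJ/G+\nu_t',\qquad 0\le c_t\le\mathbf 1\{t\in\mathcal N\},\qquad\|\nu_t'\|\lesssim1/H.$$
At most $6H$ indices $t$ occur, so Hoeffding's inequality bounds $|\sum_t\omega(Z_t,\nu'_t)|$ by $C\epsilon$ with high probability. By (B.6), $\mathbb E\psi(X_t)^2\lesssim\sigma^2+\epsilon$ on $\mathcal N$. Bernstein's inequality therefore bounds the part involving $J$, with high probability, by
$$C\big\{\sqrt{L(\sigma^2+\epsilon)/G}+L/G\big\}\lesssim\sigma^2+\epsilon.$$

For $Y_i$, symmetrize first in the left window and then in the right window. Since $|\omega(Z_s,Z_t)|\le4$, (I.2) gives $\|Y_i\|_p\le16p/G$. Split the indices $i$ into residue classes modulo $2G$. Each class has at most $3H/G$ terms, and these are independent. By (I.1), a union bound over the classes and (B.2), with high probability,
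$$\Big|\frac1G\sum_iw_iY_i\Big|\lesssim\sqrt{LH/G^3}+L/G\lesssim\epsilon.$$
Combining these bounds with (B.5) and (B.7) gives $|S-\theta_k|\lesssim\epsilon+D^2$. Together with Step 2, this proves (B.1).

**Step 5 (The statistic $U$).** McDiarmid's inequality gives $|U(k,H)-\mathbb EU(k,H)|\lesssim\epsilon$ with high probability.

Suppose that $h$ has higher rank and $r_{\sup}(L)<r_{\rm area}(L)$. Then $\beta\le1/2$ and $\epsilon\ge r_{\sup}(L)$. Consequently $|\mathbb EU-\theta_k|\le2K(H/n)^\beta\le2K\epsilon$, which proves (B.1).

Suppose that $h$ has rank two, and choose $x_1,x_2$ with $h_{12}\ne0$. The vanishing of (2.1) gives
$$h(x,y)=\det\{\phi(x),\phi(y)\},\qquad\phi(x)=\big(h(x_1,x)/h_{12},\ h(x_2,x)\big).$$
Thus $\omega(F_s,F_t)=\det(m_s,m_t)$, where $m_t=\int\phi\,dF_t$. Boundedness and (S.3) give $|m_t|\asymp1$. Within a segment, consecutive $m_t$ are parallel and differ by $O(n^{-\bar\beta})$. For large $n$ they are therefore positive multiples of each other. It follows that $\mathbb EU(k,H)=\chi\theta_k$ with $\chi\asymp1$, and (B.1) holds again.

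**Step 6 (Selection).** Take $\lambda=C_1$ and assume (B.1). An interval without a change point comes from a clean pair and is not flagged. Since $12H\le\Delta$, each flagged interval contains exactly one change point, and two flagged intervals meet if and only if they contain the same one. The algorithm therefore selects one shortest flagged interval for each change point that has one.

Let $C_2=C_1(C_1+1)$ and suppose $\|\theta^{(m)}\|_\infty\ge5C_2\rho_*$. The smallest power of two $H$ exceeding $C_2^2L/\|\theta^{(m)}\|_\infty^2$ lies in $[L,L/(12\rho_*^2)]$. The pair $(\gamma_m,H)$ is clean, and (B.1) gives $V(\gamma_m,H)>C_1\epsilon$. Its interval is thus flagged and has length at most $12C_2^2L/\|\theta^{(m)}\|_\infty^2$. Both theorems follow. ∎

### B.2 Proof of Theorem 3.2

Let $\mathbb P_0$ make all $nd$ entries independent with the law $P$ of Lemma A.1. All laws that we mix below also have independent entries.

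**Step 1 (One ramp).** Take the sequences of Lemma A.4 with $c$ small. Draw independent uniform signs $\xi_i$, and then independent observations with laws $F(\zeta^\xi_u,z_u)$, $0\le u<H$. Let $\mathcal L$ be the likelihood ratio of this mixture to $P^{\otimes H}$. We claim that
$$\mathbb E_0\mathcal L^2\le\exp(Cc\ell). \tag{B.8}$$

Write $\langle\mu,\nu\rangle=\int(d\mu/dP)(d\nu/dP)\,dP$, $\mu_u=F(\zeta_u,0)-P$ and $\nu_u=z_uE_3$. For an independent copy $\xi'$ of the signs,
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{u=0}^{H-1}\Big(1+\big\langle\xi_{\lfloor u/G\rfloor}\mu_u+\nu_u,\ \xi'_{\lfloor u/G\rfloor}\mu_u+\nu_u\big\rangle\Big).$$
The factors are nonnegative, so we may apply $1+x\le e^x$. Within one block of length $G$, let $Q_{11},Q_{12},Q_{22}$ be the sums of $\langle\mu_u,\mu_u\rangle$, $\langle\mu_u,\nu_u\rangle$ and $\langle\nu_u,\nu_u\rangle$. That block contributes at most
$$\tfrac12e^{Q_{22}}\{e^{Q_{11}}\cosh(2Q_{12})+e^{-Q_{11}}\}\le e^{Q_{22}}\cosh(2Q_{12})\cosh Q_{11}.$$
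Use $Q_{12}^2\le Q_{11}Q_{22}$ and $\log\cosh x\le|x|\wedge(x^2/2)$, treating $Q_{11}\le1$ and $Q_{11}>1$ separately. The logarithm of the last display is then at most $3Q_{22}+2(Q_{11}\wedge Q_{11}^2)$.

Lemma A.4(2) gives $Q_{11}\lesssim\rho G^2/H$ and $Q_{22}\lesssim G\rho^2$. Summing over the $H/G$ blocks,
$$\log\mathbb E_0\mathcal L^2\lesssim H\rho^2+\min(\rho G,\ \rho^2G^3/H).$$
Here $H\rho^2\le c^2\ell$. If $G_0=\sqrt{\ell H_0}$, then $\rho G\le c\ell$. Otherwise $G^3\le H_0^2$, and $H\ge H_0/2$ gives $\rho^2G^3/H\le2c^2\ell$. This proves (B.8).

**Step 2 (Many alternatives).** Put $H_0=L/\rho_*^2\le\Delta$ and $\rho=c\rho_*$.

Suppose first that $\rho_*=\sqrt{L/\Delta}$. Choose a coordinate and a block $((i-1)\Delta,i\Delta]$ with $1\le i\le n/\Delta-1$, and give those entries the law $F(0,\rho)$. This yields $N\ge nd/(2H_0)$ members of $\mathcal P_1(\rho)$. Each likelihood ratio has second moment at most $(1+C\rho^2)^\Delta\le e^{CcL}$.

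Otherwise $h$ has higher rank, $\beta<5/4$ and $\rho_*=r(L)$. Apply Lemma A.4 with $\ell=L$. Choose a coordinate $j$ and a time
$$\gamma=\lceil n/4\rceil+iH,\qquad0\le i<\lfloor n/(4H)\rfloor.$$
Give $X_{\gamma+1+u,j}$ the law $F(\zeta^\xi_u,z_u)$ for $u\ge0$, and give all other entries the law $P$. By (2.3) and Lemma A.4, the only change point is $\gamma$, and its contrast is $\rho$. For small $c$, these laws belong to $\mathcal P_1(\rho)$. Averaging over the signs gives $N\ge nd/(8H_0)$ mixtures satisfying (B.8).

**Step 3 (Conclusion).** In both cases the $N$ likelihood ratios depend on disjoint sets of entries. Their average $\bar{\mathcal L}$ therefore satisfies
$$\mathbb E_0(\bar{\mathcal L}-1)^2\le\frac{8H_0}{nd}(nd)^{Cc}.$$
Under (b), $H_0\le(nd)^{1-\kappa}$. Under (a), $\rho_*^2\ge r(1)^2\ge n^{2\kappa-1}$ for some $\kappa=\kappa(\beta)\in(0,1/2)$. Hence $H_0\le Ln^{1-2\kappa}\le(nd)^{1-\kappa}$ for large $n$. Choose $c$ with $Cc\le\kappa/2$. The sum of the two errors of any test is at least $1-\frac12\mathbb E_0|\bar{\mathcal L}-1|$, which tends to one. ∎

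### B.3 Proof of Theorem 3.3

Apply Lemma A.4 with $\ell=1$. Since $\beta<5/4$, we have $H_0=r(1)^{-2}=o(n)$. Put $\gamma=\lfloor n/2\rfloor$. All entries will be independent, with law $P$ outside the first coordinate.

Under $\mathbb Q$, the first coordinate has law $F(0,\rho)$ up to time $\gamma$ and law $P$ afterwards. Its contrast at $\gamma$ is $-\rho=-c\,r(1)$.

Under $\mathbb P_\xi$, the first coordinate has law $F(\zeta^\xi_{t-\gamma-1},z_{t-\gamma-1})$ at every time $t$. For small $c$, Lemma A.4 gives $\mathbb P_\xi\in\mathcal P_0$.

The likelihood ratio of the average of the $\mathbb P_\xi$ to $\mathbb Q$ is the variable $\mathcal L$ in (B.8). The probabilities that these two laws assign to any event thus differ by at most $\frac12(e^{Cc}-1)^{1/2}$. This is at most $\eta$ for small $c$. ∎

### B.4 Proof of Theorem 3.4

Take $m=G$ for part 1 and $m=n$ for part 2. For a small constant $c$, give the first coordinate the laws $F_t=F(\zeta_t,z_t)$, where
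$$a=c(m/n)^\beta,\qquad\zeta_t=ae^{\mathrm it/m},\qquad z_t=-a^2t\sin(1/m).$$
Give the other coordinates the law $P$. The sequence $\zeta_t$ is $(\beta,2c)$-smooth. Since $\beta\ge1/2$, the slope of $z_t$ is at most $c^2/n$ in absolute value. By (2.3),
$$\omega(F_s,F_{s+u})=a^2\{\sin(u/m)-u\sin(1/m)\}.$$
This vanishes at $u=1$, so the law belongs to $\mathcal P_0$. For $m=n$, it has the smoothness claimed in part 2.

The function $\varphi(x)=\sin(x)/x$ decreases on $[0,2]$ and satisfies $\varphi(x/2)-\varphi(x)\gtrsim x^2$ there. The contrast is therefore nonpositive for $1\le u<2G$, and at most $-c'a^2(G/m)^3$ for $2\le G\le u<2G$. At least half the pairs in $T_1(G)$ have lag $u\ge G$. Hence
$$|\mathbb ET_1(G)|\gtrsim\sqrt G\,a^2(G/m)^3\gg\sqrt L$$
under either bandwidth condition. McDiarmid's inequality gives $T_1(G)-\mathbb ET_1(G)=O_P(1)$.

Given the data, each bootstrap copy of $T_j(k)$ is centered Gaussian with variance at most $2$. A bootstrap copy of $W$ thus exceeds $3\sqrt L$ with probability at most $2nd\,e^{-9L/4}\le2/(nd)$. By Markov's inequality, the empirical critical value exceeds $3\sqrt L$ with probability at most $2/(\alpha nd)$, for any number of copies. The test therefore rejects with probability tending to one. ∎

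## Appendix C. Proofs of useful lemmas

### C.1 Proof of Lemma A.1

Choose two points with $h_{12}\ne0$ if $h$ has rank two, and four points with nonzero Pfaffian otherwise. The determinant of $(h_{ij})$ is the square of $h_{12}$ or of the Pfaffian, respectively. So $\omega$ is nondegenerate on signed measures supported on these points, and there is $E_3$ with $\omega(\mu,E_3)=\mu(\mathbb R)$ for all such $\mu$. Taking $\mu=E_3$ shows that $E_3$ has mass zero. Also, $\omega(P,E_3)=1$.

In the rank-two case, put $E_1=E_2=0$. Otherwise, the $\omega$-orthogonal complement of $\operatorname{span}(P,E_3)$ is a nondegenerate plane. Choose a basis $E_1,E_2$ of it with $\omega(E_1,E_2)=1$. Orthogonality to $E_3$ means that both have mass zero. Expanding gives (2.3).

For small $c_0$, every atom of $F=F(\zeta,z)$ has mass at least $1/8$. Since $\omega(F,E_3)=1$, some atom $x$ has $|\omega(\delta_x,F)|\ge1/\|E_3\|$. Take $b_0=1/(8\|E_3\|^2)$. ∎

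### C.2 Proof of Lemma A.2

By scaling, assume $K'=1$. We use the identity
$$\omega(x,y)+\omega(y,z)-\omega(x,z)=\omega(y-x,z-y). \tag{C.1}$$

Part 1 is the bisection form of the argument of Young (1936). We have $R(s,s+1)=0$, and (C.1) gives
$$|R(s,v)+R(v,t)-R(s,t)|\le((t-s)/n)^{2\beta},\qquad s<v<t.$$
Repeated bisection yields
$$|R(s,s+u)|\le\sum_{i\ge0:\,2^i<u}2^i(2^{1-i}u/n)^{2\beta}\le C_\beta A(u).$$

For part 2, telescoping gives
$$R(s,s+u)=-\sum_{0\le p<q<u}\omega(f_{s+p},f_{s+q}), \tag{C.2}$$
which proves the pointwise bound. Extend $(f_t)$ to $\mathbb Z$ by its end values; this preserves its bounds. For a translate $I'$ of $I$, put $\Gamma(v)=\sum_{s\in I'}\omega(f_s,f_{s+v})$.

Sum (C.1) over the triples $(f_s,f_{s+v},f_{s+2v})$, $s\in I'$. Shifting $I'$ by $v$ changes at most $2v$ terms, each bounded by $|\omega(f_s,f_{s+v}-f_s)|\le n^{-2}(v/n)^{\beta-1}$. Therefore
$$|2\Gamma(v)-\Gamma(2v)|\le n^{-2}\{|I|(v/n)^{2\beta-2}+2v(v/n)^{\beta-1}\}.$$
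Iterate until $n\le2^iv<2n$, and then use $|\Gamma|\le|I|/n^2$. Since $0<2\beta-2<1$, summing the two geometric series gives
$$|\Gamma(v)|\le C_\beta n^{-2}\{|I|(v/n)^{2\beta-2}+v\},\qquad 1\le v\le n.$$
Apply this to each of the fewer than $u^2$ pairs $(p,q)$ in (C.2). ∎

### C.3 Proof of Lemma A.3

Substitute $H_0=\ell/\epsilon^2$. For $\beta<1/2$, the ratio $H_0A(G_0)/(G_0\epsilon)$ equals $(r_{\rm area}(\ell)/\epsilon)^3$.

For $\beta=1/2$, there is an extra factor $\log(eG_0)/\log n$, which is bounded above. It is also bounded below when $\epsilon\le r_{\rm area}(\ell)$, because then $H_0\ge(n/\log n)^{2/3}$.

For $\beta>1/2$, let $r_1,r_2$ be the two terms defining $r_{\rm area}(\ell)$. The ratio equals
$$(r_1/\epsilon)^{(8\beta+5)/3}\vee(r_2/\epsilon)^{2\beta+2}.$$
Both assertions follow. ∎

### C.4 Proof of Lemma A.4

Since $\epsilon\le r_{\sup}(\ell)\le1$, we have $H_0\ge\ell\vee n^{2\beta/(2\beta+1)}$. Thus $16\le G\le H\le H_0\le2H$ for large $n$.

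**Step 1 (One loop).** For $0\le u\le G$, define
$$
y_u=\begin{cases}\displaystyle\sum_{i=2}^{\log_2G}(2^i/n)^\beta\big(e^{2\pi\mathrm iu/2^i}-1\big),&\beta\le1/2,\\[2mm](G/n)^\beta\big(e^{2\pi\mathrm iu/G}-1\big)^2,&\beta>1/2.\end{cases}
$$
Then $y_0=y_G=0$ and $|y_u|^2\lesssim(G/n)^{2\beta}\le A(G)$.

If $y_u=\sum_{0\le m<G}a_me^{2\pi\mathrm imu/G}$, orthogonality gives
$$\Lambda:=\sum_{u=0}^{G-1}\operatorname{Im}(\bar y_uy_{u+1})=G\sum_m|a_m|^2\sin(2\pi m/G).$$
In the first case, $\Lambda\asymp Gn^{-2\beta}\sum_{i=2}^{\log_2G}2^{(2\beta-1)i}$. In the second, $\Lambda=G(G/n)^{2\beta}\{4\sin(2\pi/G)+\sin(4\pi/G)\}$. In both cases $\Lambda\asymp A(G)$.

Every concatenation of copies of $y$, $-y$ and zero is $(\beta,C)$-smooth. For $\beta\le1/2$, indices at distance $u$ within one loop give a difference of at most
$$\sum_i(2^i/n)^\beta\min(2,2\pi u2^{-i})\lesssim(u/n)^\beta.$$
Indices in different loops are compared through the zero endpoints.

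For $\beta>1/2$, the function $(e^{2\pi\mathrm ix}-1)^2$ and its derivative vanish at the integers. The concatenation is therefore $(G/n)^\beta\Phi(u/G)$, where $\Phi$ and $\Phi'$ are bounded and Lipschitz with absolute constants. The required bounds follow from $G\le n$ and $\min(1,x)\le x^p$ for $0<p\le1$.

**Step 2 (Repetition).** Put $\tau^2=\rho G/(H\Lambda)$. Since $\epsilon\le r_{\rm area}(\ell)$, Lemma A.3 gives $\tau^2\lesssim c$. Let $\zeta_u=\tau y_{u\bmod G}$ on $[0,H]$ and $\zeta_u=0$ elsewhere. Define $z$ by
$$z_0=\rho,\qquad z_{u+1}-z_u=-\operatorname{Im}(\bar\zeta_u\zeta_{u+1}).$$
Block signs do not alter this recursion, because $\zeta$ vanishes at block endpoints. Each block lowers $z$ by exactly $\rho G/H$, so $z_H=0$. It remains only to bound $z$ and verify its smoothness.

**Step 3 (The case $\beta\le1$).** Apply Lemma A.2(1) to the form $\operatorname{Im}(\bar\zeta\zeta')$ on $\mathbb C$. For $1\le u\le G$, monotonicity of $A(u)/u$ gives
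$$|z_{s+u}-z_s|\le|\operatorname{Im}(\bar\zeta_s\zeta_{s+u})|+C\tau^2A(u)\le|\zeta_s|\,|\zeta_{s+u}-\zeta_s|+C\rho u/H.$$
Taking $s$ at a block endpoint shows that $z$ varies by $O(\rho G/H)$ within each block. Hence $|z_s|\lesssim\rho$, and $|z_{s+u}-z_s|\lesssim\rho\min(1,u/H)$ for $u>G$. For all $u\ge1$, therefore,
$$|z_{s+u}-z_s|\lesssim c(u/n)^\beta+\rho(u/H)^\beta\lesssim c(u/n)^\beta.$$
The last step uses $\epsilon\le(H_0/n)^\beta$, which is equivalent to $\epsilon\le r_{\sup}(\ell)$.

**Step 4 (The case $\beta>1$).** Write $f_u=\zeta_{u+1}-\zeta_u$ and $v_u=z_{u+1}-z_u=-\operatorname{Im}(\bar\zeta_uf_u)$. Then $|v_u|\lesssim\tau^2A(G)/G\lesssim\rho/H$, so $|z_u|\lesssim\rho$. Smoothness of $\zeta$ and $|\zeta_u|\lesssim\sqrt c$ give $|v_u|\lesssim c/n$. For $|t-s|\le n$, they also give
$$|v_t-v_s|\le|\zeta_t-\zeta_s|\,|f_t|+|\zeta_s|\,|f_t-f_s|\lesssim(c/n)(|t-s|/n)^{\beta-1}.$$
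For $|t-s|>n$, the same bound follows from $|v_u|\lesssim c/n$. ∎
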